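# A SHORT CONVERGENCE PROOF FOR VALUE TARGET LOWER BOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that value iteration still converges to the optimal value when each Bellman target is raised to an arbitrary lower bound of the best bootstrapped return. The proof shifts the optimal value up by the error of the Bellman target, and checks with a single one-step inequality that no bootstrapped return can exceed the shifted function. It needs no case analysis, no optimal or maximizing policy, and no contraction estimate for multi-step returns. It covers stochastic MDPs, arbitrary policy classes, unbounded horizons and changing lower bounds, with the original rate. The same argument also gives convergence in undiscounted episodic tasks whenever ordinary value iteration converges from every start.

## 1 INTRODUCTION

Value iteration replaces a value function $v$ by its Bellman target $\mathcal B(v)$, which passes reward information back by one step. Multi-step returns pass it back further. The paper *Faster Reinforcement Learning with Value Target Lower Bounding*, cited below as VTLB, combines the two in the target $\max(\mathcal B(v),f)$. Here $f$ is any function that does not exceed the best expected multi-step return bootstrapped from $v$. Its main theorem states that the iteration still converges to the optimal value $v^*$.

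The difficulty is overestimation. Since $v$ may be too large, $f$ may exceed both $\mathcal B(v)$ and $v^*$. The earlier arguments control this with two estimates, each carried over $n$ steps: returns bootstrapped from $v^*$ are at most $v^*$, and changing the bootstrap from $v^*$ to $v$ changes the returns only a little (VTLB; Wang et al., 2021).

One estimate is enough if the error is absorbed at the outset. Put
$$u=v^*+\|\mathcal B(v)-v^*\|_\infty .$$
This function lies above both $\mathcal B(v)$ and $\mathcal B(u)$. Deleting the last step of a return and bootstrapping from $u$ instead therefore cannot decrease its expectation. When every step has been deleted, only $u$ remains. So $f\le u$, and lower bounding does not increase the maximum error of the target.

That is the whole argument. Section 2 states the result and Appendix A.1 writes out the proof. Bounding returns by a function with $\mathcal B(u)\le u$ is a classical device (Blackwell, 1965). Our contribution is to observe that, for this choice of $u$, it proves the entire theorem.

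## 2 THEORETICAL RESULTS FOR THE TABULAR CASE

### 2.1 BACKGROUND

Fix a finite MDP with transition law $p(s',r|s,a)$ and discount $\gamma\in[0,1)$. Inequalities and maxima of functions are pointwise. The Bellman operator is
$$\mathcal B(v)(s):=\max_a\sum_{s',r}p(s',r|s,a)\,[r+\gamma v(s')].\tag{1}$$

By (1), $\mathcal B$ preserves order, and $\mathcal B(v+c)=\mathcal B(v)+\gamma c$ for every constant $c$. Applying $\mathcal B$ to $w-c\le v\le w+c$ with $c=\|v-w\|_\infty$ gives the usual contraction
$$\|\mathcal B(v)-\mathcal B(w)\|_\infty\le\gamma\|v-w\|_\infty .$$
Thus $\mathcal B$ has a unique fixed point $v^*=\mathcal B^\infty(v)$, the limit of value iteration from any $v$. We do not need the fact that $v^*$ is the value of an optimal policy.

### 2.2 CONVERGENCE WITH LOWER BOUNDED TARGETS

The two definitions come from VTLB. Trajectories are written $s_0,a_0,r_1,s_1,\dots$, and policies may be randomized and may depend on the history.

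**Definition 2.1.** For a policy $\pi$, a value function $v$ and $n\ge0$, the *expected $n$-step bootstrapped return* is
$$G_n^{\pi,v}(s_0):=\mathbb E^\pi\Big[\sum_{i=1}^n\gamma^{i-1}r_i+\gamma^n v(s_n)\Big].\tag{2}$$
In particular, $G_0^{\pi,v}=v$.

**Definition 2.2.** For a nonempty policy class $\Pi$, the *maximum achievable value* is
$$\bar G^v(s):=\sup_{\pi\in\Pi,\ n\ge1}G_n^{\pi,v}(s).\tag{3}$$

The supremum is taken separately at each state. Write $\mathcal B_f(v):=\max(\mathcal B(v),f)$. The following is Theorem 2.3 of VTLB, with its rate and its allowance for a changing $f$ made explicit.

**Theorem 2.3.** *For every value function $v$ and every $f\le\bar G^v$,*
$$\|\mathcal B_f(v)-v^*\|_\infty\ \le\ \|\mathcal B(v)-v^*\|_\infty\ \le\ \gamma\|v-v^*\|_\infty.\tag{4}$$
*Hence, if $v_0$ is arbitrary and $v_{k+1}=\mathcal B_{f_k}(v_k)$ with $f_k\le\bar G^{v_k}$ for all $k$, then*
$$\|v_k-v^*\|_\infty\le\gamma^k\|v_0-v^*\|_\infty,$$
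*and $v_k$ converges to $\mathcal B^\infty(v_0)$.*

The companion result, Corollary 2.4 of VTLB, holds whatever the class $\Pi$.

**Corollary 2.4.** *The same conclusions hold under the hypotheses $f\le v^*$ and $f_k\le v^*$.*

The proofs are in Appendix A.1. We add four remarks.

First, the hypothesis refers to the current value function, as in VTLB's definition of $\bar G^v$. Checking it only at $v_0$ is not enough (Section 3). Indeed, a fixed $f$ lies below every iterate after $v_0$, so convergence to $v^*$ forces $f\le v^*$. Corollary 2.4 therefore covers every fixed $f$ for which the conclusion is true.

Second, the theorem holds for action values with the same proof, as explained at the end of Appendix A.1.

Third, the usual stopping test remains valid, although VTLB states that it is lost. Let $e_k=\|v_k-v^*\|_\infty$ and $\Delta_k=\|v_{k+1}-v_k\|_\infty$. By (4), $e_{k+1}\le\gamma e_k\le\gamma(\Delta_k+e_{k+1})$, so
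$$e_{k+1}\le\frac{\gamma}{1-\gamma}\,\Delta_k .$$
Since $\Delta_k\to0$, the test $\Delta_k<\theta$ is eventually met for every $\theta>0$, and it certifies the same accuracy as in ordinary value iteration.

Fourth, the bound on returns does not use $\gamma<1$. Appendix A.2 applies it to undiscounted episodic tasks.

## 3 AN ILLUSTRATIVE EXAMPLE

Take three states with a single action and transitions $x\to y\to z\to z$. Let all rewards be zero and $\gamma=1/2$, so that $v^*=0$. For $v=(0,0,4)$,
$$\mathcal B(v)=(0,2,2),\qquad \bar G^v=(1,2,2),\qquad u=(2,2,2).$$
With $f=\bar G^v$, the new value is $(1,2,2)$. Lower bounding has spoiled a correct target at $x$, so the errors cannot be compared state by state. The new value does stay below $u$, which is all the theorem needs.

If this $f$ is reused at later updates, the iteration stays at $(1,2,2)$ forever. This is why the hypothesis must be imposed at the current iterate.

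Finally, for $v\equiv-1$ the $n$-step returns equal $-2^{-n}$ and have no largest element. This is why (3) has a supremum where VTLB writes a maximum.

## 4 RELATED WORKS

The proof in VTLB first treats $f\le v^*$. It then splits the states into three cases according to the position of $f(s)$ relative to $\mathcal B(v)(s)$ and $v^*(s)$. In the main case it selects a maximizing policy and horizon, expands $v^*$ along an optimal policy, exchanges the two policies, and bounds the remaining terminal error.

The shortest earlier argument that we know of is due to Wang et al. (2021), and is developed further by Wang et al. (2024). For action values and bounded horizons, they introduce the greedy-step operator $\max_\pi\max_{n\le N}(\mathcal B^\pi)^{n-1}\mathcal B$, where $\mathcal B^\pi$ is the evaluation operator of $\pi$. They show that it fixes the optimal value (their Theorem 1) and, separately, that it is a contraction (their Lemma 1). Their Theorem 4 is the first inequality of (4) for that operator. They do not treat an arbitrary $f$, but the argument adapts: one passes to state values and unbounded horizons, and places $\mathcal B_f$ between $\mathcal B$ and the greedy-step operator.

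Table 1 lists what each proof needs beyond Section 2.1. All three are elementary. The saving here is that the optimality estimate and the sensitivity estimate are replaced by one inequality, so the objects used to connect them disappear.

Table 1: Ingredients of the three proofs.

| | VTLB | Adapted from Wang et al. | This paper |
|---|---|---|---|
| Estimates carried over $n$ steps | two: optimality of $v^*$, sensitivity to the bootstrap | the same two | one: returns are at most $u$ |
| Auxiliary objects | optimal policy, maximizing policy and horizon | evaluation operators, greedy-step operator | $v^*$ plus a constant |
| Treatment of the maxima | three cases and a choice of maximizer | Lipschitz bound for maxima, then a sandwich | a common upper bound |

Another natural route is to prove $G_n^{\pi,v}\le\mathcal B^n(v)$ by finite-horizon dynamic programming and then iterate the contraction to bound $\mathcal B^n(v)$. This also makes two passes over the horizon. Our proof replaces the sequence $\mathcal B^n(v)$ by the single function $u$.

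The principle that $\mathcal B(u)\le u$ makes $u$ an upper bound on the value of every policy, and its proof by iterating a one-step inequality, are classical (Blackwell, 1965; Puterman, 1994, Section 6.2). Yang et al. (2026, Lemma 4.2) use this principle to show that rollout constraints are redundant in a Bellman linear program, which corresponds to the case $v=u$ of our chain (7). Their convergence theorem for the associated iteration (Theorem 4.5) assumes deterministic dynamics and an underestimating start. Comparison with ordinary value iteration, used in Appendix A.2, is also a standard technique (Puterman, 1994, Section 6.5; Yu & Bertsekas, 2015).

On the algorithmic side, He et al. (2017) and Abraham et al. (2026) impose multi-step bounds through penalties. Hu et al. (2021) maximize over horizons along stored trajectories, and prove convergence to the optimal value for deterministic environments.

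## 5 CONCLUSIONS

Value target lower bounding converges because the optimal value, shifted up by the error of the Bellman target, bounds every expected bootstrapped return. One inequality proves this for all policies and horizons. Like the original theorem, the result concerns expected returns. A single sampled return in a stochastic task need not satisfy the hypothesis.

## REFERENCES

[VTLB] *Faster Reinforcement Learning with Value Target Lower Bounding.* Manuscript; Theorem 2.3, Corollary 2.4 and Appendix A.1.

A. A. Abraham, L. X. Shi, and C. Finn. Long-horizon Q-learning: Accurate value learning via n-step inequalities. arXiv:2605.05812, 2026.

D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36(1):226–235, 1965.

F. S. He, Y. Liu, A. G. Schwing, and J. Peng. Learning to play in a day: Faster deep reinforcement learning by optimality tightening. *ICLR*, 2017.

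H. Hu, J. Ye, G. Zhu, Z. Ren, and C. Zhang. Generalizable episodic memory for deep reinforcement learning. *ICML*, 2021. arXiv:2103.06469.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.

Y. Wang, Q. Wu, P. He, and X. Tan. Greedy-step off-policy reinforcement learning. arXiv:2102.11717, 2021.

Y. Wang, M. Strupl, F. Faccio, Q. Wu, H. Liu, M. Grudzień, X. Tan, and J. Schmidhuber. Highway reinforcement learning. arXiv:2405.18289, 2024.

H. Yang, J. Park, N. Jeong, and D. Lee. Lifted Bellman linear programming for offline reinforcement learning. arXiv:2609.24489, 2026.

H. Yu and D. P. Bertsekas. A mixed value and policy iteration method for stochastic control with universally measurable policies. *Mathematics of Operations Research*, 40(4), 2015. arXiv:1308.3814.

## A APPENDIX

### A.1 PROOFS

The second inequality in (4) is the Bellman contraction, and the bound on $v_k$ follows by applying (4) $k$ times. So only the first inequality in (4) needs proof. Put
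$$\delta:=\|\mathcal B(v)-v^*\|_\infty .$$

Corollary 2.4 is immediate: if $f\le v^*$, then $v^*-\delta\le\max(\mathcal B(v),f)\le v^*+\delta$. The proof of the theorem does not use it.

*Proof of Theorem 2.3.* Let $u:=v^*+\delta$. Since $\mathcal B(u)=v^*+\gamma\delta$,
$$\mathcal B(v)\le u\quad\text{and}\quad\mathcal B(u)\le u.\tag{5}$$
So for $w\in\{v,u\}$, any policy $\pi$ and any $n\ge1$, definition (1) gives
$$\mathbb E^\pi[\,r_n+\gamma w(s_n)\mid s_0,a_0,r_1,\dots,s_{n-1},a_{n-1}]\le\mathcal B(w)(s_{n-1})\le u(s_{n-1}).\tag{6}$$
Substituting (6) into (2) yields $G_n^{\pi,w}\le G_{n-1}^{\pi,u}$, and therefore
$$G_n^{\pi,v}\le G_{n-1}^{\pi,u}\le\dots\le G_0^{\pi,u}=u.\tag{7}$$
Thus $f\le\bar G^v\le u$, and $v^*-\delta\le\mathcal B(v)\le\mathcal B_f(v)\le u=v^*+\delta$. $\square$

For action values, the Bellman operator is $\mathcal B(q)(s,a)=\sum_{s',r}p(s',r|s,a)[r+\gamma\max_{a'}q(s',a')]$. Returns start from a prescribed pair $(s_0,a_0)$ and bootstrap from $q(s_n,a_n)$. Since $w(s_n,a_n)\le\max_{a'}w(s_n,a')$, inequality (6) holds with the functions evaluated at $(s_n,a_n)$ and $(s_{n-1},a_{n-1})$. The rest of the proof is unchanged.

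### A.2 UNDISCOUNTED EPISODIC TASKS

This section is not needed for Theorem 2.3. Let $\gamma=1$, and let the finite MDP have an absorbing terminal state with zero reward, at which value functions are required to vanish. Here (4) says only that the error does not grow. However, steps (6) and (7) apply to any $u$ satisfying (5), and this is enough for convergence.

**Proposition A.1.** *Suppose that $\mathcal B^k(w)$ converges to the same limit $v^*$ for every value function $w$. If $v_{k+1}=\mathcal B_{f_k}(v_k)$ with $f_k\le\bar G^{v_k}$ for all $k$, then $v_k\to v^*$.*

*Proof.* By continuity, $\mathcal B(v^*)=v^*$. Let $u_0$ equal $v^*+\|v_0-v^*\|_\infty$ at nonterminal states and $0$ at the terminal state. Then $v_0\le u_0$, and $\mathcal B(u_0)\le u_0$ by (1). Put $u_k:=\mathcal B^k(u_0)$. Since $\mathcal B$ preserves order, $\mathcal B(u_k)\le u_k$ for every $k$.

If $v_k\le u_k$, then (5) holds with $v=v_k$ and $u=u_{k+1}$. So (7) gives $f_k\le u_{k+1}$, and hence $v_{k+1}\le u_{k+1}$. Also $v_{k+1}\ge\mathcal B(v_k)$. By induction,
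$$\mathcal B^k(v_0)\le v_k\le\mathcal B^k(u_0),$$
and both outer sequences converge to $v^*$. $\square$
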